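# Extrapolation of smoothing parameter selectors in density and intensity estimation

Claude

*Autonomous unpublished manuscript*

AMS 2020 subject classification: primary 62G07, secondary 60G55, 62K05.

Key words and phrases: Bandwidth selection, Cross-validation, Kernel estimators, Pilot survey, Poisson intensity estimation, Quadrat sampling

## Summary

Diggle and Marron showed that least squares cross-validation coincides with a bandwidth selector derived from a Cox process model. In the second form the amount of data is an explicit parameter, which may be given a value other than the observed one. This raises the question of how far ahead a pilot sample can see. When do $n$ observations determine an asymptotically optimal bandwidth for a future sample of size $m$, for every bounded density on the unit cube in $\mathbb R^d$?

We answer this for bounded, compactly supported, radially nonincreasing kernels. With a random sample it is possible if and only if $m=o(n^{(2d+8)/(d+8)})$, and the Cox process criterion then does it. On the line the condition is $m=o(n^{10/9})$. In Poisson intensity estimation one may also choose in advance where to spend a total effort $n$, and the two problems then cease to be equivalent. The threshold rises to $(n/\log^2n)^{(d+4)/4}$: selection is possible when the ratio of $m$ to this quantity tends to zero, and impossible when the ratio is unbounded.

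Section 1 introduces the selectors, and Section 2 gives the extrapolation result. Section 3 shows that it cannot be improved for density estimation. Section 4 treats designed surveys, and Section 5 bounds the further gain from sequential designs.

## 1. The Selectors

Let $f$ be a bounded probability density on $\mathbb R^d$ which vanishes outside $[0,1]^d$. No smoothness is assumed. In density estimation the data are a random sample from $f$. In intensity estimation, a survey with *effort* $w(x)\ge0$ yields a Poisson process with intensity $w(x)f(x)$, and its *cost* is $\int_{[0,1]^d}w$.

Let $\delta$ be a bounded, upper semicontinuous probability density which is a nonincreasing function of $|x|$ and vanishes for $|x|>1$. The uniform and quartic kernels are examples. Put $\delta_t=t^{-d}\delta(\cdot/t)$ and $R=\int\delta^2$, and let $\|\cdot\|$ be the $L^2$ norm. After a survey with constant effort $m$, the estimator $m^{-1}\sum_i\delta_t(x-X_i)$ has mean integrated squared error

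$$M_m(t)=\frac{R}{mt^d}+b^2(t),\qquad b(t)=\|\delta_t*f-f\|. \tag{1.1}$$

No boundary adjustment is made. For a random sample of size $m$ the error is smaller by at most $\|f\|^2/m$, which is negligible by Lemma 1.1(a) below.

The data in hand are a pilot sample of size $n$, or a pilot survey of cost at most $n$. Let $m=m_n\to\infty$. A selector $\hat t$ computed from the pilot is called *optimal at $f$* if

$$M_m(\hat t)\big/\inf_{t>0}M_m(t)\to1\quad\text{in probability}.$$

For $m=n$, optimality results for cross-validation at every bounded density are due to Stone (1984) and Nolan and Pollard (1987).

For larger $m$, the usual method is to multiply a cross-validated bandwidth by $(n/m)^{1/(d+4)}$. See Marron (1987), Hall and Robinson (2009) and Barreiro-Ures et al. (2021). This presupposes two derivatives. For a density on the line with a jump, the right exponent is $1/2$ rather than $1/5$ (van Eeden 1985).

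Diggle and Marron (1988) suggest another route. They identify cross-validation with the criterion of Diggle (1985), which has a term involving the mean intensity and terms involving an estimated $K$-function. The $K$-function does not change with the effort. Inserting the future intensity in the first term gives, up to normalization,

$$CV_m(t)=\frac{R}{mt^d}+\frac1{n(n-1)}\sum_{i\ne j}(\delta*\delta-2\delta)_t(X_i-X_j). \tag{1.2}$$

Let $\hat t_m$ minimize (1.2) over $t>0$, to within $1/m$ if the infimum is not attained. For a Poisson pilot with constant effort, the observed number of points replaces $n$.

Wang and Lindsay (2015) use a criterion of this form with $m<n$, in order to reduce variability. Our interest is in $m/n\to\infty$. The question resembles that of predicting the number of unseen species, where the horizon is $n\log n$ (Orlitsky, Suresh and Wu 2016). It also resembles estimating the accuracy of a predictor from too few data to fit it (Kong and Valiant 2018).

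Throughout,

$$s=m^{-1/(d+4)},\qquad\text{so that}\qquad 1/(ms^d)=s^4 .$$

Positive constants $c,C$ may depend on $f$, $\delta$ and $d$. The following facts take the place of the usual bias expansion.

**Lemma 1.1:** *(a) $b^2(t)\ge c\min(t^4,1)$. Hence $\inf_tM_m(t)\ge cs^4$. Also $\inf_tM_m(t)\to0$.*

*(b) $M_m(te^h)/M_m(t)\to1$ as $h\to0$, uniformly in $t$ and $m$.*

*(c) If $A\to\infty$ and $As\to0$, then $\inf_{t\le As}M_m(t)\sim\inf_{t>0}M_m(t)$.*

The proofs of all lemmas are in the appendix.

## 2. The Extrapolation

**Theorem 2.1:** *Let the pilot be a random sample of size $n$, or a survey with constant effort $n$. If*

$$m=o\big(n^{(2d+8)/(d+8)}\big), \tag{2.1}$$

*then $\hat t_m$ is optimal at every bounded $f$. More generally, let $0<\alpha\le4$. Then $\hat t_m$ is optimal at $f$ if*

$$b^2(t)\ge c\min(t^\alpha,1)\ \text{ for all }t,\qquad m=o\big(n^{(2d+2\alpha)/(d+2\alpha)}\big). \tag{2.2}$$

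**Proof:** By Lemma 1.1(a), (2.1) implies (2.2) with $\alpha=4$. The Poisson case follows from the other by conditioning on the number of points. For a random sample the result is immediate from

**Lemma 2.2:** *Under (2.2) there are random variables $Z_n$, depending on neither $t$ nor $m$, such that*

$$\sup_{t>0}\frac{|CV_m(t)-Z_n-M_m(t)|}{M_m(t)}\to0\quad\text{in probability}.$$

The selector does not use $\alpha$, and the guaranteed range is longer when $f$ is rougher. On the line it is $m=o(n^{10/9})$ in general, and $m=o(n^{4/3})$ when $\alpha=1$.

Lemma 2.2 also bears on planning. Suppose that $m\le m'$ both satisfy (2.1). Then $\inf CV_m-\inf CV_{m'}$ estimates the reduction in error obtained by enlarging the future survey from $m$ to $m'$, to within $o_p(\inf M_m)$.

## 3. Limits for Density Estimation

Say that a selector *breaks down at $f$* if $M_m(\hat t)/\inf_tM_m(t)\to\infty$ in probability along a subsequence. Let $\mathcal S$ be the set of infinitely differentiable densities which vanish outside $[0,1]^d$ and exceed 1 on $[\frac14,\frac34]^d$.

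**Theorem 3.1:** *Let the pilot be as in Theorem 2.1, and suppose that (2.1) fails. Then any selector which is optimal throughout $\mathcal S$ breaks down at some continuously differentiable density. Hence a selector which is optimal at every bounded $f$ exists if and only if (2.1) holds.*

The exponent has a simple interpretation. For two derivatives, the squared error of estimation from $m$ points has order $m^{-4/(d+4)}$. The smallest squared departure detectable from $n$ points has order $n^{-8/(d+8)}$. Condition (2.1) says that the first is much larger than the second. The random perturbations used below come from this testing theory; see Ingster and Suslina (2003). An additional argument is needed to obtain one fixed density at which the selector fails.

Fix a smooth function $\chi\not\equiv0$ supported in $(0,1)^d$, such that $\psi=\partial\chi/\partial x_1$ satisfies $|\psi|\le1$. Pack $[\frac14,\frac34]^d$ with $\lfloor1/(2s)\rfloor^d$ cells of side $s$, with lower corners $x_j$. For $\Gamma>0$ and $s^{1/2}\le p\le1$, put

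$$g_\theta(x)=a\sum_j\theta_j\psi_j(x),\qquad \psi_j(x)=\psi\Big(\frac{x-x_j}{s}\Big),\qquad a^2=\Gamma s^4/p . \tag{3.1}$$

Here the $\theta_j$ are independent, and equal $1,-1,0$ with probabilities $p/2,\ p/2,\ 1-p$. Let $P_f$ be the law of the pilot data, including any randomization. Let $\bar P$ be the average of $P_{f+g_\theta}$ over $\theta$.

The next lemma applies to all the surveys in this paper, including those of Sections 4 and 5.

**Lemma 3.2:** *Consider pilot surveys of cost at most $2n$. Suppose there is a subsequence along which, for every $f\in\mathcal S$ and $\Gamma>0$, one can choose $p=p_n$ so that*

$$P_f(E_n)\to0\quad\text{implies}\quad\bar P(E_n)\to0 \tag{3.2}$$

*for all events $E_n$. Then any selector which is optimal throughout $\mathcal S$ breaks down at some continuously differentiable density.*

We verify (3.2) by bounding the second moment of a likelihood ratio and applying the Cauchy–Schwarz inequality. For a given effort $w$, the Poisson likelihood ratios $\mathcal L_\theta=dP_{f+g_\theta}/dP_f$ satisfy

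$$E_f(\mathcal L_\theta\mathcal L_{\theta'})=\exp\int wg_\theta g_{\theta'}/f .$$

Averaging over $\theta$ and $\theta'$ gives

$$E_f\Big(\frac{d\bar P}{dP_f}\Big)^2=\prod_j\big[1+p^2(\cosh z_j-1)\big],\qquad z_j=a^2\int w\psi_j^2/f . \tag{3.3}$$

**Proof of Theorem 3.1:** A survey with constant effort $2n$ can be thinned to one with effort $n$. It also contains a random sample of size $n$ with probability tending to one, uniformly in $f$. So it is enough to treat $w=2n$.

As (2.1) fails, $ns^{4+d/2}$ is bounded along a subsequence. Take $p=1$. Then $z_j\le2\Gamma ns^{4+d}$, and there are at most $s^{-d}$ cells. Thus (3.3) is at most

$$\exp\Big(\tfrac12\sum_jz_j^2\Big)\le\exp\big(2\Gamma^2n^2s^{8+d}\big),$$

which is bounded along the subsequence. Now apply Lemma 3.2.

## 4. Gains for Intensity Estimation

In intensity estimation the effort need not be spread evenly. By a *design* we mean a possibly random effort function of cost at most $n$, chosen before any data are seen. It may depend on $n$ and $m$, but not on $f$. The target is still (1.1), the error of a future survey with constant effort.

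**Theorem 4.1:** *Let $m^*_n=(n/\log^2n)^{(d+4)/4}$.*

*(a) If $m/m_n^*\to0$, there are a design and a selector which is optimal at every bounded $f$.*

*(b) If $m/m_n^*$ is unbounded, then for every design, any selector which is optimal throughout $\mathcal S$ breaks down at some continuously differentiable density.*

Table 1 compares the two thresholds.

Table 1

| Pilot | $d=1$ | $d=2$ |
|---|---|---|
| Random sample or constant effort | $n^{10/9}$ | $n^{6/5}$ |
| Best design | $(n/\log^2n)^{5/4}$ | $(n/\log^2n)^{3/2}$ |

The construction for (a) uses the criterion $CV^+$, which Diggle and Marron introduced to avoid boundary effects. It scores the estimate on an inner region, using data from a slightly larger one. We apply it to small quadrats.

Let $Q$ be a cube of side $L$, and let $Q^+$ be the concentric cube of side $3L$. Survey $Q^+$ with constant effort $w$. For $t\le L$, the off-diagonal part of $CV^+$ is

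$$CV_Q(t)=w^{-2}\sum_{i\ne j}H_t(X_i,X_j),$$

where

$$H_t(x,y)=\int_Q\delta_t(z-x)\delta_t(z-y)\,dz-\delta_t(x-y)\,[1_Q(x)+1_Q(y)] .$$

Write $B_t=\delta_t*f-f$. For $u<t\le L$, put

$$D_Q=\int_Q(B_t^2-B_u^2),\qquad\beta_Q=\int_Q(B_t^2+B_u^2),\qquad v=(L/u)^{d/2}\ge1 .$$

**Lemma 4.2:** *The difference $CV_Q(t)-CV_Q(u)$ has mean $D_Q$ and variance at most $C(\beta_Q/w+v^2/w^2)$.*

If the bias were spread evenly, an intensive survey of a few quadrats would suffice. It may instead be concentrated in any fraction of them, so we use a ladder of efforts. Nested spatial sampling goes back to Youden and Mehlich (1937), and geometric ladders of this kind appear in Levin (1987) and Indyk and Woodruff (2005). We also use the weights of Horvitz and Thompson (1952) and the median device of Nemirovsky and Yudin (1983).

*The design.* The hypothesis of (a) says that $\eta=ns^4/\log^2n\to\infty$. Set

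$$A=\min(\eta^{1/(d+6)},s^{-1/2}),\qquad L=As .$$

Let $Q_1,\dots,Q_J$ be the cubes of a grid of side $L$ which meet $[-L,1+L]^d$. Put

$$K=\lceil\log_2J\rceil,\qquad r=\lceil8(d+1)\log n\rceil,\qquad w_k=\frac{2^kn}{A\log^2n}\quad(0\le k\le K).$$

Give the quadrats independent depths $G_j\in\{0,\dots,K\}$, with $P(G_j\ge k)=2^{-k}$. For each $k\le G_j$, make $r+1$ independent surveys of $Q_j^+$ with effort $w_k$. Equivalently, make one survey with the total effort and split its points at random.

The expected cost is at most

$$J(3L)^d(r+1)(K+1)w_0\le Cn/A .$$

If the cost would exceed $n$, cancel the survey and select any bandwidth. This has probability at most $C/A\to0$, and will be ignored.

*The selector.* The candidates are those $t_i=Le^{-i/A}$, $i\ge0$, which are at least $1/m$. Fix two candidates $u<t$. For quadrat $j$ and level $k$, compute $CV_{Q_j}(t)-CV_{Q_j}(u)$ from each of the $r+1$ surveys. Let $V_{jk}$ be a median of the first $r$ values, and let $Y_{jk}$ be the last value.

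Say that $j$ is *flagged* at level $k$ if $|V_{jk}|>4Av/w_k$. Let $\kappa_j$ be the first such level. Estimate $b^2(t)-b^2(u)$ by

$$\hat D(t,u)=\sum_{j:\ \kappa_j\le G_j}2^{\kappa_j}\,Y_{j\kappa_j},$$

to which a quadrat that is never flagged contributes nothing. Put

$$\hat\Delta(t,u)=-\hat\Delta(u,t)=\frac Rm(t^{-d}-u^{-d})+\hat D(t,u),\qquad\hat\Delta(t,t)=0 .$$

Finally, let $\hat t$ be a candidate which minimizes $\max_u\hat\Delta(t,u)$.

**Lemma 4.3:** *If $\eta\to\infty$, then for each $\epsilon>0$, with probability tending to one,*

$$|\hat\Delta(t,u)-M_m(t)+M_m(u)|\le\epsilon\,[M_m(t)+M_m(u)]$$

*for all candidates $t$ and $u$.*

The design spends one factor of $\log n$ on the number of levels, and another on avoiding false flags. The next lemma shows that neither can be saved.

**Lemma 4.4:** *For any design, the hypothesis of Lemma 3.2 holds along any subsequence on which $\eta\to0$.*

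**Proof of Theorem 4.1:** Let $t^*$ minimize $M_m$ among the candidates. For $t<1/m$ we have $M_m(t)\ge R$. So the three parts of Lemma 1.1 give $M_m(t^*)\sim\inf_tM_m(t)$.

On the event of Lemma 4.3, with $\epsilon<1$,

$$(1-\epsilon)M_m(\hat t)-(1+\epsilon)M_m(t^*)\le\hat\Delta(\hat t,t^*)\le\max_u\hat\Delta(t^*,u)\le2\epsilon M_m(t^*).$$

This proves (a). Part (b) follows from Lemmas 4.4 and 3.2.

Theorem 4.1 identifies the order of the threshold. It does not decide the borderline case, in which $m/m_n^*$ is bounded but does not tend to zero. The constants in the design were chosen for ease of proof.

## 5. Sequential Surveys

Suppose now that the pilot is run in finitely many stages. The effort at each stage may depend on the points already found, and the total cost is at most $n$. This can improve on Theorem 4.1 by at most a logarithmic factor.

**Theorem 5.1:** *Suppose that $m$ is not $o(n^{(d+4)/4})$. Then for every sequential design, any selector which is optimal throughout $\mathcal S$ breaks down at some continuously differentiable density.*

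**Proof:** Along a subsequence $ns^4$ is bounded. Take $p=1$ in (3.1), so that $g_\theta^2/f\le\Gamma s^4$. Let $w$ be the total effort. Conditioning on one stage at a time gives

$$E_f\Big[\mathcal L_\theta^2\exp\Big(-\int wg_\theta^2/f\Big)\Big]=1 .$$

Hence $E_f\mathcal L_\theta^2\le\exp(\Gamma ns^4)$ for every $\theta$. This gives (3.2), and Lemma 3.2 applies.

## Appendix

**Proof of Lemma 1.1:** Let $q(\omega)=\int(1-\cos\omega\cdot x)\,\delta(x)\,dx$, and let $\tilde f$ be the unitary Fourier transform of $f$. Then

$$b^2(t)=\int q(t\omega)^2|\tilde f(\omega)|^2d\omega .$$

The function $q$ is continuous, is positive away from 0, and tends to 1 at infinity. Also $|\nabla q(\omega)|\le C|\omega|$. A Taylor expansion at 0 now gives

$$c\min(|\omega|^2,1)\le q(\omega)\le C\min(|\omega|^2,1). \tag{A.1}$$

(a) The lower bounds follow from

$$\min(|t\omega|^2,1)\ge\min(t^2,1)\min(|\omega|^2,1).$$

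Dominated convergence gives $M_m(s)\to0$.

(b) It is enough that $q(e^h\omega)/q(\omega)\to1$ uniformly in $\omega\neq0$. Outside a large ball, both numerator and denominator are close to 1. Inside it their difference is at most $C|h||\omega|^2$, and (A.1) applies.

(c) Let $t>As$, and let $\log u$ be uniformly distributed between $\log s$ and $\log(A^{1/2}s)$. We claim that, uniformly in $t$ and $\omega$,

$$E\,q(u\omega)^2\le(1+o(1))\,q(t\omega)^2 .$$

Suppose first that $|t\omega|\ge A^{1/4}$. Then $q(t\omega)=1+o(1)$. The left side is at most $1+o(1)$, because $q^2\le4$, and $q^2>1+\epsilon$ only within a fixed annulus.

Suppose next that $|t\omega|<A^{1/4}$. Then

$$|u\omega|^2\le|t\omega|^2/A\le A^{-1/2}\min(|t\omega|^2,1),$$

and the claim follows from (A.1).

Hence some $u\in[s,A^{1/2}s]$ has $b^2(u)\le(1+o(1))b^2(t)$. By (a), its variance term is at most $Rs^4\le CA^{-4}b^2(t)$.

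**Proof of Lemma 2.2:** Put $\sigma=m^{-1/(d+\alpha)}$. By (2.2),

$$n\sigma^{\alpha+d/2}\to\infty,\qquad M_m(t)\ge c\sigma^\alpha .$$

So for large $n$ we have $n\sigma^\alpha\ge n^{d/(d+2\alpha)}$ and $m\le n^2$.

Let $P_n$ be the empirical distribution and $P$ the distribution of $X_1$. Put

$$\phi_t=f-2\delta_t*f+\delta_t*\delta_t*f .$$

The Hoeffding decomposition of (1.2) is

$$CV_m(t)=M_m(t)+Z_n+2(P_n-P)\phi_t+U(t).$$

Here $Z_n=-\|f\|^2-2(P_n-P)f$, and $U(t)$ is the completely degenerate part.

*The linear term.* We have $\|\phi_t\|\le2b(t)$ and $\|\phi_t\|_\infty\le C$. Thus $\operatorname{var}\phi_t(X_1)\le CM_m(t)$. For $\epsilon\le1$, Bernstein's inequality gives

$$\Pr\{|(P_n-P)\phi_t|>\epsilon M_m(t)\}\le2\exp\big(-c\epsilon^2n^{d/(d+2\alpha)}\big). \tag{A.2}$$

For $h>0$, monotonicity of $\delta$ gives $\delta_{te^h}\ge e^{-dh}\delta_t$. Hence $\int|\delta_{te^h}-\delta_t|\le2dh$, and $\|\phi_{te^h}-\phi_t\|_\infty\le Ch$.

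Apply (A.2) at $O(n\log n)$ points of $[n^{-3},n]$, spaced at most $1/n$ apart in $\log t$. Since $1/n=o(\sigma^\alpha)$, Lemma 1.1(b) shows that

$$|(P_n-P)\phi_t|/M_m(t)\to0$$

in probability, uniformly on this interval. For $t<n^{-3}$ the numerator is bounded and $M_m(t)\ge Rn$. For $t\ge n$ we have $\|\phi_t-\phi_n\|_\infty\le C/n$ and $c\le M_m(t)\le C$. So the convergence is uniform over all $t>0$.

*The degenerate term.* We use the following maximal inequality (Nolan and Pollard 1987; Chen and Kato 2020, Corollary 5.6). Consider a pointwise measurable VC-subgraph class of symmetric kernels of two variables, with envelope $F$. The supremum over the class of the absolute degenerate part of the $U$-statistic has mean at most

$$Cn^{-1}[EF(X_1,X_2)^2]^{1/2},$$

where $C$ depends only on the VC index.

Both $\delta$ and $\delta*\delta$ are radially nonincreasing and upper semicontinuous. If $\gamma$ is either one, the kernels $\gamma((x-y)/t)$ are nondecreasing and right continuous in $t$. Their subgraphs are nested, so for $\tau\le t\le2\tau$ they form such a class, with $EF^2\le C\tau^d$. Therefore

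$$E\sup_{\tau\le t\le2\tau}|U(t)|\le Cn^{-1}\tau^{-d/2}.$$

Sum over $\tau=2^i\sigma$, $i\in\mathbb Z$, treating $\tau\le1$ and $\tau>1$ separately. This gives

$$E\sup_{t>0}\frac{|U(t)|}{M_m(t)}\le\frac{C}{n\sigma^{\alpha+d/2}}\sum_{i\in\mathbb Z}\frac{2^{-id/2}}{2^{-id}+2^{i\alpha}}+\frac Cn\to0 .$$

**Proof of Lemma 3.2:** Write $M_m(t;f)$ to show the dependence on $f$, and put

$$\rho_n(f)=M_m(\hat t;f)\big/\inf_tM_m(t;f).$$

Let $\mathcal F$ be the closure of $\mathcal S$ in the $C^1$ norm, and define

$$\mathcal O_k=\{f\in\mathcal F:\ P_f(\rho_n(f)>k)>1-1/k\ \text{ for some }n\ge k\}.$$

The selector breaks down at every member of $\bigcap_k\mathcal O_k$. By Baire's theorem, it is enough to show that each $\mathcal O_k$ is open and dense in $\mathcal F$.

*Openness.* Fix $n$. Couple the surveys under $f$ and $f'$ until their first discrepancy. This shows that the total variation distance between their laws is at most $2n\|f-f'\|_\infty$. Also

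$$|M_m(t;f)^{1/2}-M_m(t;f')^{1/2}|\le2\|f-f'\|\quad\text{for all }t,$$

and $\inf_tM_m(t;f)>0$. So $\rho_n(f')/\rho_n(f)\to1$ as $f'\to f$, uniformly in the data. Openness follows.

*Density.* Fix $f\in\mathcal S$. Here $b(t)\le Ct^2$, so $\inf_tM_m(t;f)\le Cs^4$. Optimality at $f$ and Lemma 1.1(a) provide constants $c_1,C_1$ with

$$P_f(c_1s\le\hat t\le C_1s)\to1. \tag{A.3}$$

We next show that these bandwidths are poor for $f+g$, where $g=g_\theta$. Write $g=s\,\partial G/\partial x_1$, where $G$ is defined as in (3.1) with $\chi$ in place of $\psi$. The cells are disjoint, so $\|G\|=\|g\|\,\|\chi\|/\|\psi\|$. For a small fixed $\epsilon$,

$$\int_{|\omega|\le\epsilon/s}|\tilde g|^2\le\epsilon^2\|G\|^2\le\tfrac12\|g\|^2 .$$

By (A.1), it follows that $\|g-\delta_t*g\|\ge c\|g\|$ for $t\ge c_1s$. In the other direction, (A.1) gives

$$\|g-\delta_t*g\|\le Ct^2\|\nabla^2g\|\le C(t/s)^2\|g\| .$$

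These constants do not depend on $\Gamma$, $p$ or $\theta$.

The expected number of nonzero $\theta_j$ tends to infinity. So with probability tending to one, $\|g\|^2\ge c\Gamma s^4$. For such $\theta$ and large $\Gamma$,

$$M_m(t;f+g)\ge(c\|g\|-Cs^2)^2\ge c'\|g\|^2\qquad(c_1s\le t\le C_1s).$$

On the other hand, for $0<\zeta\le1$,

$$M_m(\zeta s;f+g)\le C\big(\zeta^{-d}\Gamma^{-1}+\zeta^4\big)\|g\|^2 .$$

Choose $\zeta$ small and then $\Gamma$ large, so that the ratio of these two bounds exceeds $k$.

By (3.2), statement (A.3) also holds under $\bar P$ along the subsequence. So for large $n$ in the subsequence there is a $\theta$ with

$$\|g_\theta\|^2\ge c\Gamma s^4,\qquad P_{f+g_\theta}(c_1s\le\hat t\le C_1s)>1-1/k .$$

Finally,

$$\|g_\theta\|_{C^1}\le Ca/s\le C\Gamma^{1/2}s^{3/4}\to0 .$$

Hence $f+g_\theta$ belongs to $\mathcal S\cap\mathcal O_k$ for large $n$, and it converges to $f$.

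**Proof of Lemma 4.2:** Let $H$ be symmetric. For a Poisson process with intensity $wf$, the statistic $w^{-2}\sum_{i\ne j}H(X_i,X_j)$ has mean $\iint H(x,y)f(x)f(y)\,dx\,dy$ and variance

$$\frac4w\int\Big(\int H(x,y)f(y)\,dy\Big)^2f(x)\,dx+\frac2{w^2}\iint H(x,y)^2f(x)f(y)\,dx\,dy .$$

Take $H=H_t-H_u$, which vanishes outside $Q^+\times Q^+$. Direct integration gives

$$\int H_t(\cdot,y)f(y)\,dy=\delta_t*(1_QB_t)-1_QB_t-1_Qf .$$

Integrating against $f$ gives $\int_QB_t^2-\int_Qf^2$, so the mean is $D_Q$.

The term $1_Qf$ cancels in the difference between $t$ and $u$. Since convolution with a probability density does not increase the $L^2$ norm, the first part of the variance is at most $C\beta_Q/w$.

Lastly, $|H_t(x,y)|\le(\delta*\delta+2\delta)_t(x-y)$. Thus $\iint H^2\le CL^du^{-d}=Cv^2$, which bounds the second part.

**Proof of Lemma 4.3:** Imagine that the surveys are made at all levels, independently of the depths, and that only those with $k\le G_j$ are seen. Put $\kappa_j=\infty$ if $j$ is flagged at no level $k\le K$. This does not change $\hat D$.

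Write $D_j,\beta_j$ for $D_{Q_j},\beta_{Q_j}$. Then

$$|D_j|\le\beta_j,\qquad\sum_jD_j=b^2(t)-b^2(u),\qquad\beta:=\sum_j\beta_j\le M_m(t)+M_m(u).$$

Take $n$ so large that $A$ exceeds both 1 and the constant in Lemma 4.2.

*The flags.* By Chebyshev's inequality, each of the $r$ values defining $V_{jk}$ lies within

$$e_{jk}=2A^{1/2}\big(\beta_j/w_k+v^2/w_k^2\big)^{1/2}$$

of $D_j$ with probability at least $3/4$. By Hoeffding's inequality,

$$\Pr(|V_{jk}-D_j|>e_{jk})\le\exp(-r/8)\le n^{-d-1}.$$

For large $n$ we have $s\ge n^{-1/4}$, so $J\le Cn^{d/4}$ and $A\le n^{1/8}$. The number of choices of $(j,k,t,u)$ is therefore $O(n^{(d+1)/4}\log^3n)$. With probability tending to one, $|V_{jk}-D_j|\le e_{jk}$ for all of them.

Condition on the surveys which define the medians, and assume that this event occurs. Then

$$j\text{ flagged at level }k\quad\Longrightarrow\quad\beta_j>v/w_k, \tag{A.4}$$

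$$j\text{ not flagged at level }k\quad\Longrightarrow\quad D_j^2\le49A^2v\beta_j/w_k . \tag{A.5}$$

To see this, suppose first that $\beta_j\le v/w_k$. Then

$$|V_{jk}|\le(1+\sqrt{8A})\,v/w_k\le4Av/w_k,$$

so $j$ is not flagged. Also $D_j^2\le\beta_j^2\le v\beta_j/w_k$. Suppose next that $\beta_j>v/w_k$ and $j$ is not flagged. Then

$$|D_j|\le4Av/w_k+e_{jk}\le7A(v\beta_j/w_k)^{1/2}.$$

*The error for one pair.* The terms of $\hat D$ are conditionally independent. If $\kappa_j=k\le K$, the $j$th term is $2^k1\{G_j\ge k\}Y_{jk}$, which has mean $D_j$. By (A.4) and Lemma 4.2,

$$\operatorname{var}Y_{jk}\le2Av\beta_j/w_k .$$

For $k=0$ this bounds the variance of the term. For $k\ge1$, apply (A.5) at level $k-1$. The variance of the term is then at most

$$2^k\big(D_j^2+\operatorname{var}Y_{jk}\big)\le100A^2v\beta_j/w_0 .$$

The quadrats with $\kappa_j=\infty$ cause a bias. By (A.5) at level $K$ and the Cauchy–Schwarz inequality, its square is at most

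$$49A^2vJ\beta/w_K\le49A^2v\beta/w_0 .$$

So $\hat D(t,u)$ has conditional mean squared error at most $149A^2v\beta/w_0$.

*All pairs.* We have $M_m(u)\ge R/(mu^d)=Rs^4A^{-d}v^2$. By Chebyshev's inequality, the required bound fails for the pair $(t,u)$ with conditional probability at most

$$\frac{149A^2v}{\epsilon^2w_0M_m(u)}\le\frac{CA^{d+3}}{\epsilon^2\eta\,v}.$$

If $u=t_i$, then $v=\exp(di/(2A))$, and there are $i$ larger candidates. Since $\sum_ii\exp(-di/(2A))\le CA^2$, the total probability is at most $CA^{d+5}/(\epsilon^2\eta)$. This tends to zero by the choice of $A$.

**Proof of Lemma 4.4:** Put $\ell=\log(1/s)$. Along the subsequence, $\ell\ge\frac15\log n$ for large $n$. Hence $ns^4/\ell^2\to0$.

Let $W_j$ be the integral of $w$ over the $j$th cell in (3.1). Then $\sum_jW_j\le n$ and $z_j\le a^2W_j$. Call the cell *heavy* if $a^2W_j>\ell/8$, that is, if

$$W_j>y_p:=\frac{p\,\ell}{8\Gamma s^4}.$$

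Let $N_p$ be the number of heavy cells.

Let $p$ range over the integer powers of 2 in $[s^{1/2},s^{1/4}]$. For large $n$ there are at least $\ell/4$ of them. Summing a geometric series for each cell gives

$$\sum_py_pN_p\le2\sum_jW_j\le2n .$$

Take expectations over the design. There is then a nonrandom $p$ with $y_p\,EN_p\le8n/\ell$. For this $p$, the probability that some heavy cell has $\theta_j\ne0$ is at most

$$p\,EN_p\le64\,\Gamma ns^4/\ell^2\to0 .$$

So $\bar P$ is within $o(1)$, in total variation, of the mixture $\bar P'$ obtained by setting $\theta_j=0$ in the heavy cells.

In every other cell, $\exp(z_j)\le s^{-1/8}\le p^{-1/2}$. Now use (3.3), restricted to these cells, together with $\cosh z-1\le z\exp(z)$. For every realization of the design,

$$E_f\Big[\Big(\frac{d\bar P'}{dP_f}\Big)^2\,\Big|\,w\Big]\le\exp\Big(p^{3/2}\sum_jz_j\Big)\le\exp\big(\Gamma p^{1/2}ns^4\big).$$

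The exponent is $o(s^{1/8}\ell^2)$, which tends to zero. This proves (3.2).
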